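# Minimax Survey Sizes for Spillover Effects with Missing Links in Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survey respondents often omit some of their friends. Zhang (2020) corrects the resulting bias in treatment and spillover effects by using incoming nominations as a second network measure. A nomination, however, is seen only if its sender is interviewed. This paper determines what that costs when $N$ out of $M$ people are interviewed. We consider undirected networks with degrees at most $K$, independent respondents, and exchangeable omissions that may be correlated within a respondent and may depend on the true degree. We impose nondegeneracy conditions, including separated mean outcomes across degrees. If the sample is fixed in advance, the minimax mean squared error for an effect at degree $n$, $1\le n<K$, is of order $\min\{1,N^{-1}(M/N)^{\ell}\}$ with $\ell=\max\{K-n-1,1\}$. If respondents may be chosen sequentially in any way, the exponent falls to exactly $\ell-1$. We also determine how much richer outcomes lower $\ell$. When omissions are known to be only correlated or only degree-dependent, the rates for $\ell=1$ are attainable.

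## 1 Introduction

Evaluations of spillover effects usually rely on friendship surveys, and the lists that respondents give are often incomplete. Zhang (2020) shows that treatment and spillover effects are still point identified when degrees are bounded. The method treats a unit's outgoing and incoming nominations as two measures of its degree and applies the matrix diagonalization of Hu (2008). It allows a respondent's omissions to be correlated with each other and to depend on the true degree, and it yields a root-$N$ estimator.

The second measure comes at no cost in a census. In a sample, an incoming nomination is seen only when its sender is also interviewed. Zhang (2020, Section 4.2) allows this case, but holds fixed an invertibility constant that vanishes with the sampling fraction. We ask how small a share of the population suffices, when both the estimator and the survey design may be chosen freely.

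Let $N$ of $M$ units be interviewed, and put $f=N/M$. We assume an undirected network with degrees at most $K$, independent respondents, and exchangeable omissions. Every degree has a nonnegligible population share and a nonnegligible chance of a complete report. An integer $k$ measures how well the outcome distinguishes degrees, and Zhang's distinct-eigenvalue condition corresponds to $k=2$. For an effect at degree $n$, $1\le n<K$, define
$$\ell=\max\{K-n-k+1,\,1\}.$$
Provided the nondegeneracy constant is small enough, the minimax mean squared error is of order
$$\min\Big\{1,\frac1{Nf^{\ell}}\Big\}\ \text{ for samples fixed in advance,}\qquad \min\Big\{1,\frac1{Nf^{\ell-1}}\Big\}\ \text{ for sequential designs.}$$
Following nominations therefore gains exactly one power of $f$. Two waves of interviews achieve that gain, and no number of further waves improves the rate. For $K=10$, $k=2$ and $n=4$, every uniformly consistent procedure needs $N/M^{4/5}\to\infty$.

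The large exponents come from the combination of the two features that Zhang's model allows. If omissions are known to be correlated but not degree-dependent, or degree-dependent but not correlated, the rates for $\ell=1$ are attainable.

This paper is closely related to studies that correct link errors using repeated or two-sided reports (Comola and Fafchamps, 2017; Li, Sussman and Kolaczyk, 2021; Lewbel, Qu and Tang, 2022). To our knowledge, that literature gives no lower bound on the required survey size. Work on sampled networks (Chandrasekhar and Lewis, 2011; Zhang, Kolaczyk and Spencer, 2015) concerns links lost through a known design. Klusowski and Wu (2018) obtain minimax rates for motif counts in that setting. Here the respondents also thin their links, by an unknown mechanism.

The closest lower bounds come from property testing. When only outgoing edges of a directed graph can be queried, testing for vertices with $j$ incoming edges takes on the order of $M^{1-1/j}$ queries (Hellweg and Sohler, 2012; Peng and Wang, 2023). Those lower bounds use moment matching, following Raskhodnikova et al. (2009), and we use the same idea. Our problem differs in three ways. The directed graph must be generated by independent respondents on an undirected network. Incoming links are thinned at unknown rates that depend on the senders. Finally, outcomes carry information about hidden links, which changes the exponent.

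Section 2 sets up the model. Section 3 presents the minimax rates and the construction behind the lower bound. Section 4 describes the estimators, and Section 5 concludes. All proofs are in the appendix.

## 2 Model Setup

The population is $\{1,\dots,M\}$. The true network is a fixed, unknown, simple undirected graph. Unit $i$ has a binary treatment $D_i$ and $T_i^*$ friends, of whom $S_i^*$ are treated. We use the outcome model of Zhang (2020), without covariates:
$$Y_i=g(D_i,S_i^*,T_i^*,\varepsilon_i)\in[0,1],\tag{1}$$
where $g$ is unknown. If interviewed, unit $i$ names a subset $\mathcal N_i$ of its friends. Put $A_{ij}=1\{j\in\mathcal N_i\}$, $T_i=|\mathcal N_i|$ and $S_i=\sum_{j\in\mathcal N_i}D_j$. We write $(x)_r=x(x-1)\cdots(x-r+1)$, and $\mathrm{Bin}(r;b,u)$ for the binomial probability of $r$ successes in $b$ trials.

### 2.1 Assumptions and Effects of Interest

**Assumption 1 (Randomization and Independent Respondents).** The $3M$ variables $D_i,\varepsilon_i,\mathcal N_i$ are mutually independent. Each $D_i$ is Bernoulli$(p)$ with $0<p<1$. The distribution of $\varepsilon_i$ depends on $i$ only through $T_i^*$.

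**Assumption 2 (Exchangeable Missing Links).** A unit of degree $b$ names $t$ friends with an unknown probability $q(t|b)$, which is zero for $t>b$. Given $t$, all subsets of that size are equally likely.

Assumption 2 allows both correlated omissions and degree-dependent missing rates. It covers the conditionally i.i.d. omissions of Zhang (2020, Example A.1).

**Assumption 3 (Bounded Degree and Invertibility).** All degrees are at most $K$. For $0\le b\le K$, the share $\pi_b$ of units with degree $b$ satisfies $\pi_b\ge\delta$, and $q(b|b)\ge\delta$, where $\delta>0$.

Fix $1\le k\le K+1$ and a measurable map $\varpi:[0,1]\to[0,1]^k$ with linearly independent components, the first of which is the constant one. Let $F_b=E[\varpi(Y_i)]$ for a unit of degree $b$.

**Assumption 4 (Outcome Rank $k$).** Any $k$ of the vectors $F_0,\dots,F_K$ form a matrix whose determinant is at least $\delta$ in absolute value.

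This is a quantitative form of the rank of Kruskal (1977). It is vacuous for $k=1$. For $k=2$ it says that the means of one transformation of the outcome are separated across degrees, as in Zhang's Assumption 7. A binary outcome cannot satisfy it with $k>2$.

Let $\mathcal M$ be the set of models satisfying Assumptions 1–4. Clustering and degree correlations in the network are unrestricted. The quantities $K,k,p,\delta,\varpi$ are known. Positive constants $c$, $C$ and $M_0$ may depend on them, but not on $N$ or $M$.

Let $m^*(d,s,b)=E[g(d,s,b,\varepsilon_i)]$ for a unit of degree $b$.

**Definition 1 (Effects at Degree $n$).** The target $\eta$ is either the treatment effect $m^*(1,s,n)-m^*(0,s,n)$ or the spillover effect $m^*(d,s,n)-m^*(d,s',n)$, where $0\le s,s'\le n$ and $s\ne s'$.

### 2.2 Survey Designs

The researcher knows the list of units and all their treatments. Interviewing $i$ reveals $(Y_i,\mathcal N_i)$, and at most $N$ units may be interviewed. A *one-wave design* chooses all respondents before seeing any answer. A *sequential design* may choose each respondent using all earlier answers. It includes snowball sampling, random walks and any other link-tracing rule. Designs and estimators may use the treatments and independent randomization.

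## 3 Main Results

We first record what matrix diagonalization requires of a sample. We then give the minimax rates and describe the least favorable models.

### 3.1 Matrix Diagonalization in a Sample

Zhang's estimator inverts the $(K+1)\times(K+1)$ table of out-degrees and in-degrees.

**Proposition 3.1.** Suppose that degrees are at most $K$, the sample is a simple random sample, and in-degrees are counted among respondents. Then the sample table is singular with probability at least $1-Nf^K$.

The estimator therefore cannot be computed, with probability tending to one, when $N=o(M^{K/(K+1)})$.

### 3.2 Minimax Rates

Respondents who name $K$ friends have omitted none, so we focus on $1\le n\le K-1$. With $\ell=\max\{K-n-k+1,1\}$, define
$$\gamma=\begin{cases}\min\{1,(Nf^{\ell})^{-1/2}\}&\text{for one-wave designs,}\\ \min\{1,(Nf^{\ell-1})^{-1/2}\}&\text{for sequential designs.}\end{cases}$$

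**Theorem 3.2 (Minimax Rates).** There is a $\delta_0=\delta_0(K,k,p,\varpi)>0$ with the following property. Let $\delta\le\delta_0$, $M\ge M_0$, $1\le N\le M$ and $1\le n\le K-1$. Then, for each of the two classes of designs,
$$c\gamma^2\le\inf_{\text{design},\,\hat\eta}\ \sup_{\mathcal M}\ E(\hat\eta-\eta)^2\le C\gamma^2.$$

The exponent has a simple reading. Those who name $n$ friends are a mixture of degree $n$ and $K-n$ larger degrees. The $r$-th moment of the number of omitted friends is learned from units that are named by $r$ respondents whom they did not name. Separating the mixture takes $K-n$ such moments. Each nonconstant component of $\varpi$ replaces one of them, but the first moment is always needed.

The lower bound also holds in probability.

**Theorem 3.3 (Lower Bound).** Under the conditions of Theorem 3.2, for every design in the given class and every estimator, some model in $\mathcal M$ has
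$$\Pr(|\hat\eta-\eta|\ge c\gamma)\ge c.$$
If $k\ge2$ and $n\le K-2$, some model in $\mathcal M$ has $|\eta|\ge c\gamma$ and $\Pr(\hat\eta\,\eta\le0)\ge c$.

In the latter case, effects of size $c\gamma$ cannot even be signed reliably.

**Corollary 3.4 (Required Survey Size).** Under the conditions of Theorem 3.2, let $M\to\infty$. Uniformly consistent estimation of $\eta$ is possible with a one-wave design if and only if $N/M^{\ell/(\ell+1)}\to\infty$. It is possible with a sequential design if and only if $N/M^{(\ell-1)/\ell}\to\infty$.

Table 1 lists the thresholds for $k=2$ and $K=10$, one of the values of $K$ in Zhang's application. The corresponding requirement in Proposition 3.1 is $M^{10/11}$.

**Table 1.** Orders of magnitude that $N$ must exceed ($K=10$, $k=2$).

| Degree $n$ | $\ell$ | One-wave | Sequential |
|---|---|---|---|
| 1 | 8 | $M^{8/9}$ | $M^{7/8}$ |
| 4 | 5 | $M^{5/6}$ | $M^{4/5}$ |
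| 7 | 2 | $M^{2/3}$ | $M^{1/2}$ |
| 8 or 9 | 1 | $M^{1/2}$ | $1$ |

### 3.3 The Least Favorable Models

Put $L=K-n$, so that $L-\ell=\min\{k-1,L-1\}$. Fix a baseline degree distribution $\pi^0$ with positive entries, and a baseline reporting rule with $q^0(t|b)>0$ for $0\le t\le b\le K$. For example, links may be omitted independently at any fixed rate in $(0,1)$. The constants in the lower bound depend on this choice.

Choose $y_1,\dots,y_k$ such that $\varpi(y_1),\dots,\varpi(y_k)$ are linearly independent. Each unit has a response type $\xi\in\{1,\dots,k,+,-\}$:

- Type $j$ has outcome $y_j$.
- Type $+$ copies a treatment into its outcome. It copies the treatment of a uniformly chosen true friend if $\eta$ is a spillover effect, and its own treatment if $\eta$ is a treatment effect.
- Type $-$ has outcome one minus the copied treatment.

Given the network, treatments and reports, copying a friend produces independent Bernoulli$(S_i^*/T_i^*)$ outcomes. The data therefore have the distribution of a model of the form (1).

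Fix a small $\rho>0$. Set $\theta=\rho$ if $\ell<L$, and $\theta=0$ otherwise. The baseline type distribution at degree $b$ is
$$G_b(+)=\theta b,\qquad G_b(-)=\rho n\,1\{b=n\},$$
$$G_b(j)=\mathrm{Bin}\Big(j-1;\,k-1,\frac{b+1}{K+2}\Big)-\frac{G_b(+)+G_b(-)}{k}.$$
Let $V_x(\xi)$ be the polynomial in $x$, of degree at most $L-1$, that agrees with $G_x(\xi)$ at $x=n+1,\dots,K$.

For $a\in\{0,n\}$, let $I_a=\{a\}\cup\{n+1,\dots,K\}$. Put $\lambda^a_b=\prod_{b'\in I_a\setminus\{b\}}(b-b')^{-1}$ for $b\in I_a$, and $\lambda_b^a=0$ otherwise. By Lagrange interpolation, every polynomial $\phi$ of degree at most $L$ satisfies
$$\sum_b\lambda^a_b\,\phi(b)=\text{the coefficient of }x^L\text{ in }\phi.\tag{2}$$
For small $z$, we perturb the joint distribution of true degree, reported degree and type:
$$\Pi^z(b,t,\xi)=\pi^0_b\,q^0(t|b)\,G_b(\xi)+z\big[\lambda^n_b\,q^0(t|n)-\lambda^0_b\,q^0(t|0)\big]V_b(\xi).\tag{3}$$

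The first term in brackets moves the effect at degree $n$ while preserving all moments of the true degree below order $\ell$, jointly with the report and the type. The second term removes the leading change in the degree distribution. Otherwise that change could be detected from nominations of people who were never interviewed. The network is drawn from the configuration model with these degrees.

The construction stays within a conventional setting. If $k=2$ and $\varpi(y)=(1,y)$, we may take $y_1=0$ and $y_2=1$. The outcome is then binary, $m^*$ is linear in $s$, and the mean outcome increases strictly with degree. Moreover, $q^0$ can be chosen so that all the perturbed models have conditionally i.i.d. omissions (Lemma B.1).

## 4 Estimation

### 4.1 Three-Step Estimation Method

The one-wave design is a simple random sample of size $N$. The sequential design has two waves. It draws a simple random sample of $N_0=\lfloor N/(K+1)\rfloor$ seeds, and then interviews everyone they name.

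Write $P(b,t)=\pi_bq(t|b)$ and define
$$\mu_r(t)=\sum_{b\ge t}P(b,t)(b-t)_rF_b,\qquad \nu(d,s,t)=\frac1M\sum_iE\big[Y_i1\{D_i=d,S_i=s,T_i=t\}\big].$$
Let $Q_r(t)$ be the first coordinate of $\mu_r(t)$. Since $\mu_0(t)=M^{-1}\sum_iE[\varpi(Y_i)1\{T_i=t\}]$, both $\mu_0$ and $\nu$ are estimated by first-wave averages.

For $1\le r\le\ell$ and a weight function $W:\{1,\dots,K\}^r\to\mathbb R$, define
$$U_r(t;W)=\frac1M\sum_{i,j_1,\dots,j_r}E\Big[1\{T_i=t\}\,W(T_{j_1},\dots,T_{j_r})\prod_{a=1}^rA_{j_ai}A_{ij_a}\Big],$$
$$H_r(t;W)=\frac1M\sum_{i,j_1,\dots,j_r}E\Big[\varpi(Y_i)1\{T_i=t\}\,W(T_{j_1},\dots,T_{j_r})\prod_{a=1}^rA_{j_ai}(1-A_{ij_a})\Big].$$
The sums run over ordered tuples of distinct units, and a term is zero unless every $j_a$ names $i$. Thus $U_r$ counts returned nominations and $H_r$ counts unreturned ones.

We estimate both by inverse probability weighting. The one-wave design uses the tuples whose $r+1$ members are all sampled, an event of probability $(N)_{r+1}/(M)_{r+1}$. The two-wave design uses the tuples in which $j_1,\dots,j_r$ are seeds, an event of probability $(N_0)_r/(M)_r$. In the latter case $i$ is interviewed whenever the term is nonzero.

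**Step 1. Calibration of Incoming Nominations.** A friend names $i$ with a probability that depends on the friend's unknown degree. We correct for this by reweighting senders so that the returned nominations account for all nominations made. For each $1\le r\le\ell$, choose $\hat W_r$ to minimize
$$\max_{r\le t\le K}\big|\hat U_r(t;W)-(t)_r\hat Q_0(t)\big|\quad\text{subject to}\quad\|W\|_\infty\le(2/\delta)^{Kr}.$$
Set $\hat\mu_r(t)=\hat H_r(t;\hat W_r)$. The weights need not be identified. As with the bridge functions of Miao, Geng and Tchetgen Tchetgen (2018), any solution serves.

**Step 2. Estimation of the Missing Probabilities.** Proceed through $t=K,K-1,\dots,n$. Choose $\hat P(b,t)\in[0,1]$, $b>t$, to minimize
$$\max_{1\le r\le\ell}\Big\|\sum_{b>t}\hat P(b,t)(b-t)_r\hat F_b-\hat\mu_r(t)\Big\|_\infty.$$
Then form the vector $\hat\mu_0(t)-\sum_{b>t}\hat P(b,t)\hat F_b$. Let $\hat P(t,t)$ be its first coordinate, clipped to $[\delta^2,1]$. Let $\hat F_t$ be the vector divided by $\hat P(t,t)$, clipped to $[0,1]^k$.

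**Step 3. Estimation of the Effects.** The treatments of omitted friends are independent Bernoulli draws. As in Zhang (2020, Theorems 3.1, 4.1 and 4.2), this gives
$$\nu(d,s,t)=p^d(1-p)^{1-d}\,\mathrm{Bin}(s;t,p)\sum_{b\ge t}P(b,t)\sum_{u=0}^{b-t}\mathrm{Bin}(u;b-t,p)\,m^*(d,s+u,b).\tag{4}$$
For $t=K,\dots,n$, solve the estimated equation for $m^*(d,s,t)$ and clip the solution to $[0,1]$. The relevant contrast is $\hat\eta$. If $N<(K+1)^2$, set $\hat\eta=0$ instead.

Steps 1 and 2 are linear programs. No eigenvectors need to be computed or ordered.

### 4.2 Risk Bounds

**Theorem 4.1 (Upper Bound).** Let Assumptions 1–4 hold, with $1\le n\le K-1$ and $1\le N\le M$. Under each of the two designs above, $E(\hat\eta-\eta)^2\le C\gamma^2$.

The next result shows where the large exponents come from.

**Theorem 4.2 (Restricted Missing Links).** Let Assumptions 1–3 hold. Suppose that the researcher knows that a given one of the following conditions holds.

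(a) Omissions are independent, with unknown degree-dependent rates: $q(t|b)=\mathrm{Bin}(t;b,u_b)$.

(b) Omissions are correlated through a respondent effect whose unknown distribution $\Lambda$ does not depend on degree: $q(t|b)=\int\mathrm{Bin}(t;b,u)\,d\Lambda(u)$.

Then every effect in Definition 1 can be estimated with mean squared error at most $C/(Nf)$ under the one-wave design, and at most $C/N$ under the two-wave design.

All three missing-link designs in the Monte Carlo study of Zhang (2020) satisfy (a) or (b). The lower bound of Theorem 3.3 applies once $\Lambda$ may vary with degree.

## 5 Conclusion

This paper determines the order of the survey size needed to estimate degree-specific effects in bounded-degree networks with exchangeable missing links. Under an outcome condition like Zhang's, the requirement of matrix diagonalization can be improved, but for $n\le K-3$ every design needs a number of interviews that grows polynomially with the population.

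The results concern rates for fixed $K$, and we have not optimized the constants. Additional information can remove the lower bound. Examples are small closed communities that are known in advance and surveyed in full, or a parametric model that ties the effect at degree $n$ to the effect at degree $K$. Optimal rates for effects averaged over degrees are left open.

## References

Bender, E. A., and E. R. Canfield (1978). The asymptotic number of labeled graphs with given degree sequences. *Journal of Combinatorial Theory, Series A* 24, 296–307.

Chandrasekhar, A., and R. Lewis (2011). Econometrics of sampled networks. Manuscript.

Comola, M., and M. Fafchamps (2017). The missing transfers: Estimating misreporting in dyadic data. *Economic Development and Cultural Change* 65, 549–582.

Hellweg, F., and C. Sohler (2012). Property testing in sparse directed graphs. *European Symposium on Algorithms*. Full version: arXiv:1312.0497.

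Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. *Journal of Econometrics* 144, 27–61.

Janson, S., and M. Luczak (2007). A simple solution to the $k$-core problem. *Random Structures & Algorithms* 30, 50–62.

Klusowski, J. M., and Y. Wu (2018). Counting motifs with graph sampling. arXiv:1802.07773.

Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications* 18, 95–138.

Lewbel, A., X. Qu, and X. Tang (2022). Estimating social network models with missing links. Working paper, Boston College.

Li, W., D. L. Sussman, and E. D. Kolaczyk (2021). Causal inference under network interference with noise. arXiv:2105.04518.

McKay, B. D. (1985). Asymptotics for symmetric 0-1 matrices with prescribed row sums. *Ars Combinatoria* 19A, 15–25.

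Miao, W., Z. Geng, and E. J. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

Peng, P., and Y. Wang (2023). An optimal separation between two property testing models for bounded degree directed graphs. arXiv:2305.13089.

Raskhodnikova, S., D. Ron, A. Shpilka, and A. Smith (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing* 39, 813–842.

Sidiropoulos, N. D., and R. Bro (2000). On the uniqueness of multilinear decomposition of $N$-way arrays. *Journal of Chemometrics* 14, 229–239.

Zhang, L. (2020). Spillovers of program benefits with missing network links. arXiv preprint, first posted September 2020. Numbering refers to the revised version with this title.

Zhang, Y., E. D. Kolaczyk, and B. D. Spencer (2015). Estimating network degree distributions under sampling: An inverse problem, with applications to monitoring social media networks. *Annals of Applied Statistics* 9, 166–199.

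# Appendix

## A Lemmas

The first lemma is a quantitative case of the Khatri–Rao rank inequality of Sidiropoulos and Bro (2000).

**Lemma A.1.** Under Assumption 4, if $n\le t<K$, all real $x_{t+1},\dots,x_K$ satisfy
$$\max_b|x_b|\le C\max_{1\le r\le\ell}\Big\|\sum_{b>t}x_b(b-t)_rF_b\Big\|_\infty.$$

*Proof.* Call the maximum on the right $\beta$. The set $I=\{t+1,\dots,K\}$ has at most $\ell+k-1$ elements. Given $b_0\in I$, choose $J\subseteq I\setminus\{b_0\}$ with $|J|\le\ell-1$ and $|I\setminus J|\le k$.

The polynomial $\phi(b)=(b-t)\prod_{j\in J}(b-j)$ has degree at most $\ell$ and vanishes at $t$. It is therefore a combination of $(b-t)_1,\dots,(b-t)_\ell$, with coefficients bounded in terms of $K$. Hence $\|\sum_{b\in I\setminus J}x_b\phi(b)F_b\|_\infty\le C\beta$. Extend these $F_b$ to a set of $k$ vectors and apply Cramer's rule. This gives $|x_{b_0}\phi(b_0)|\le C\beta$, and $|\phi(b_0)|\ge1$. ∎

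In the configuration model each unit has one *stub* for each of its links, and stubs are paired to form links. The next lemma is classical (Bender and Canfield, 1978; McKay, 1985). We include a switching proof.

**Lemma A.2.** There are $h_0,c_0>0$, depending only on $K$, with the following property. Suppose that every unit has at most $K$ stubs, some stubs have been paired to form a simple graph, and an even number $h\ge h_0$ remain. A uniform pairing of the remaining stubs keeps the graph simple with probability at least $c_0$.

*Proof.* Let $X$ count the loops and the surplus copies of repeated links. At most $hK(K+1)$ possible new pairs form a loop or repeat an old link, and each occurs with probability $1/(h-1)$. At most $(hK)^2$ couples of possible new pairs are parallel, and each occurs with probability $1/((h-1)(h-3))$. Thus $EX\le C_K$ and $\Pr(X\le2C_K)\ge1/2$.

Let $n_j$ be the number of pairings with $X=j$, and take one of them with $1\le j\le2C_K$. Select a new pair $\{x_1,x_2\}$ that is a loop or is repeated. Choose an ordered new pair $(x_3,x_4)$ that is neither, and whose owners are neither equal nor adjacent to the owners of $x_1,x_2$. Only a bounded number of the $h$ ordered new pairs are excluded, so there are at least $h/2$ choices if $h_0$ is large.

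Replacing the two pairs by $\{x_1,x_3\}$ and $\{x_2,x_4\}$ gives $X=j-1$. The original pairing is determined by the new one and by $(x_1,x_2)$. The owners of these two stubs are still equal or adjacent, so there are at most $hK(K+1)$ possibilities. Hence $n_j\le2K(K+1)n_{j-1}$. Summing over $j\le2C_K$ bounds $\Pr(X=0)$ from below. ∎

## B Proofs in Section 3

*Proof of Proposition 3.1.* The column for in-degree $K$ is zero unless some unit of degree $K$ is sampled together with all its friends. That event has probability at most $M(N)_{K+1}/(M)_{K+1}\le Nf^K$. ∎

**Lemma B.1.** For sufficiently small $\rho$, there are $z_0,\delta_0>0$ such that the following hold for $|z|\le z_0$.

(a) Each $V_x(\xi)$ has degree at most $L-\ell$. Also $\sum_\xi V_x(\xi)=1$, $V_x(+)=\theta x$ and $V_x(-)=0$.

(b) $\Pi^z$ is a probability distribution of the form $\pi^z_bq^z(t|b)G^z_b(\xi)$, with $\pi^z=\pi^0+z(\lambda^n-\lambda^0)$. It has $\pi_b^z\ge2\delta_0$ and $q^z(b|b)\ge\delta_0$, and it satisfies Assumption 4 with constant $\delta_0$.

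(c) With $\kappa=s-s'$ for a spillover effect and $\kappa=n$ for a treatment effect, the target equals
$$\eta_z=\kappa\Big(\theta-\frac{\rho\pi_n^0}{\pi_n^0+z\lambda_n^n}\Big).$$

(d) If $q^0(t|b)=\int_0^1\mathrm{Bin}(t;b,u)\varphi(u)\,du$ for a positive density $\varphi$, then each $q^z(\cdot|b)$ is a mixture of binomial distributions.

*Proof.* (a) For $b>n$, each $G_b(\xi)$ is a polynomial in $b$ of degree at most $k-1$, because $\theta\ne0$ requires $k\ge2$. Its interpolant thus has degree at most $\min\{k-1,L-1\}=L-\ell$. The three identities follow from uniqueness of interpolation, since $\theta\neq0$ also requires $L\ge2$.

(b) For $b>n$ we have $V_b=G_b$, which factors out of (3). For $b\in\{0,n\}$, the term $q^0(t|b)$ factors out. Other degrees are unchanged. The total mass is one by (2) and part (a).

For small $\rho$, every $G_b(j)$ is positive. Moreover $V_0(\pm)=0$, $V_n(+)=G_n(+)$ and $V_n(-)=0$. Hence (3) is nonnegative for small $|z|$, and isolated units never copy.

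At $\rho=z=0$, we have $F_b=\sum_j\mathrm{Bin}(j-1;k-1,\frac{b+1}{K+2})\varpi(y_j)$. The binomial probabilities form a basis of the polynomials of degree at most $k-1$ in the success probability, so any $k$ of these vectors are linearly independent. The stated bounds follow by continuity, choosing first $\rho$ and then $z_0$.

(c) We have $G_n^z(+)=\theta n$ and $G_n^z(-)=\rho n\pi_n^0/(\pi_n^0+z\lambda_n^n)$. The effect is $(\kappa/n)[G_n^z(+)-G_n^z(-)]$.

(d) The polynomials $u\mapsto\mathrm{Bin}(t;b,u)$, $0\le t\le b$, have a nonsingular Gram matrix under $\varphi$. Any small change in $q^0(\cdot|b)$ is therefore obtained by multiplying $\varphi$ by one plus a uniformly small polynomial. The product is positive, and it integrates to one because $q^z(\cdot|b)$ sums to one. ∎

*Proof of Theorem 3.3.* It suffices to take $\delta=\delta_0$. We draw the network at random, show that the survey can be reconstructed from independent unit-level records, and bound the information in those records.

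**Step 1. A random network.** Draw $(b_i,t_i,\xi_i)$ independently from $\Pi^z$. Give unit $i$ stubs numbered $1,\dots,b_i$, of which the first $t_i$ are named. A unit that copies a friend draws $J_i$ uniformly from $\{1,\dots,b_i\}$ and copies through stub $\min\{J_i,t_i+1\}$. For such a unit put $\chi_i=1\{J_i>t_i\}$, and for other units put $\chi_i=0$. Call the first $t_i+\chi_i$ stubs *active*.

Give each stub an independent uniform clock on $[0,1]$, a device used by Janson and Luczak (2007). When $i$ is interviewed, take its active stubs in order. Pair each one that is still unpaired with the other unpaired stub that has the smallest clock. These pairs determine the answer of $i$. After the survey, pair all remaining stubs uniformly.

Stop and declare failure if a loop or repeated link appears, or if a pairing cannot be completed. Let $\mathcal S$ be the event of no failure, and write $\Pr_z$ for probabilities in this experiment.

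At each pairing, the history places symmetric restrictions on the clocks of the unpaired stubs. The partner is therefore uniform. It follows that, given all unit variables, treatments and design randomization, each simple complete pairing has the same probability as under a uniform pairing.

Each simple graph with degrees $(b_i)$ corresponds to $\prod_ib_i!$ pairings. Conditional on that graph, the assignments of stubs to friends are independent and uniform, and the $(t_i,\xi_i)$ are independent with distributions $q^z(\cdot|b_i)\otimes G^z_{b_i}$. So, conditional on the graph, the survey is conducted in a model that satisfies Assumptions 1, 2 and 4 and has effect $\eta_z$.

Let $\mathcal E$ be the event that $\mathcal S$ holds and all degree shares are at least $\delta_0$. On $\mathcal E$ the conditional model belongs to $\mathcal M$. By Chebyshev's inequality,
$$\Pr_z(\mathcal S\setminus\mathcal E)\le C/M.\tag{5}$$
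The number of stubs is even with probability bounded away from zero, because $b_1$ can be either $0$ or $1$. It exceeds $h_0$ with probability tending to one. Lemma A.2 thus gives $\Pr_0(\mathcal S)\ge c_1>0$ for large $M$.

**Step 2. Independent records.** Put $\tau=C_1f$, where $C_1$ is a large constant chosen below. Assume until Step 4 that $\tau\le1/2$. Call a stub *marked* if its clock is at most $\tau$. For a sequential design, call every unit *open*. For a one-wave design, call the respondents open and all other units *closed*.

Let $\mathcal O$ consist of the treatments, the researcher's randomization, and the following records.

- For an open unit: $t_i,\xi_i,\chi_i$, the number of its copying stub if any, the clocks of its active stubs, and the set of clock values of its marked inactive stubs. Let $R_i$ be the size of this set.
- For a closed unit: the set of clock values of all its marked stubs. Let $R_i$ be the size of this set.

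Given the treatments and randomization, the records are independent across units. Given $(t_i,\xi_i,\chi_i,R_i)$ for open units and $R_i$ for closed units, the distribution of the rest of $\mathcal O$ does not depend on $z$.

The survey makes at most $KN$ pairings, each of which uses at most two marked stubs. If at least $2KN$ stubs are marked, every chosen partner is marked. The whole survey is then a function of $\mathcal O$.

Let $\mathcal B$ be the event, determined by $\mathcal O$, that:

1. at least $2KN+h_0$ stubs are marked;
2. the survey creates no loop or repeated link;
3. some unit is closed with $R_i=0$, or open with $(t_i,\xi_i,R_i)=(0,1,0)$.

Under $\Pr_0$, the number of units with a marked stub is binomial with mean at least $cC_1N$, where $c$ does not depend on $C_1$. By Chebyshev's inequality, we can choose $C_1$ so that condition 1 fails with probability at most $c_1/4$. Condition 3 fails with probability at most $(1-c)^M$. Condition 2 holds on $\mathcal S$. For large $M$, therefore,
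$$\Pr_0(\mathcal B)\ge c_1/2.\tag{6}$$

Given $\mathcal O$, the degrees $b_i$ are independent. A unit as in condition 3 has degree $0$ and degree $1$ each with conditional probability at least $c$, uniformly in small $z$. On $\mathcal B$, the total number of stubs is thus even with conditional probability at least $c$. At least $h_0$ stubs remain after the survey. Lemma A.2 gives
$$\Pr_z(\mathcal S\mid\mathcal O)\ge c_2>0\quad\text{on }\mathcal B.\tag{7}$$

**Step 3. The information in one record.** For integers $0\le h\le K$,
$$\mathrm{Bin}(r;h,\tau)=\sum_{j=r}^K(-1)^{j-r}\binom jr\binom hj\tau^j.\tag{8}$$
For an open unit, the probabilities of $(t_i,\xi_i,\chi_i,R_i)=(t,\xi,\chi,r)$ under $z$ and under $0$ differ by
$$z\sum_b\big[\lambda^n_bq^0(t|n)-\lambda^0_bq^0(t|0)\big]\,v(b)\,\mathrm{Bin}(r;b-t-\chi,\tau),\tag{9}$$
where $v(b)=V_b(\xi)\Pr(\chi\mid b,t,\xi)$. There are three cases.

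- If $\xi$ does not copy a friend, then $\chi=0$ and $v(b)=V_b(\xi)$.
- If $\xi=+$ copies a friend, then $v(b)=\theta t$ for $\chi=0$, and $v(b)=\theta(b-t)$ for $\chi=1$.
- If $\xi=-$, then $v=0$.

In every case $v$ is a polynomial of degree at most $L-\ell$.

The bracket in (9) vanishes unless $t\le n$ and $b\ge t$. If $b-t-\chi=-1$, then $v(b)=0$. We may thus substitute (8), reading $\binom{b-t-\chi}{j}$ as a polynomial of degree $j$ in $b$. For $j<\ell$, its product with $v$ has degree below $L$, and the corresponding term vanishes by (2). Hence (9) is at most $C|z|\tau^{\max\{r,\ell\}}$ in absolute value.

Expression (9) can be nonzero only if $t\le n$, $v\not\equiv0$ and $r\le K-t-\chi$. In that case $v(K)>0$, and degree $K$ alone gives the cell a probability of at least $c\tau^r$ under $z=0$. The chi-square divergence of an open record from its distribution at $z=0$ is therefore at most
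$$Cz^2\sum_{r=0}^K\tau^{2\max\{r,\ell\}-r}\le Cz^2\tau^\ell.$$

For a closed unit, the probability of $R_i=r$ changes by $z\sum_b(\lambda_b^n-\lambda_b^0)\mathrm{Bin}(r;b,\tau)$. By (2), all terms of (8) with $j\le L$ cancel. The same calculation bounds the divergence by $Cz^2\tau^{L+1}\le Cz^2\tau^{\ell+1}$.

The sum of the divergences is at most $Cz^2(N\tau^\ell+M\tau^{\ell+1})$ for a one-wave design, and at most $Cz^2M\tau^\ell$ for a sequential design. In both cases it is at most $Cz^2/\gamma^2$. Since $1+\chi^2$ is multiplicative over independent records, the distributions of $\mathcal O$ under $z$ and $0$ are at total variation distance at most
$$\big(\exp(Cz^2/\gamma^2)-1\big)^{1/2}.\tag{10}$$

**Step 4. Large sampling fractions.** If $\tau>1/2$, let $\mathcal O$ contain every variable in the experiment, and let $\mathcal B=\mathcal S$. Then (6) and (7) hold. The likelihood ratio depends only on the triples $(b_i,t_i,\xi_i)$, each of which has divergence at most $Cz^2$. Since $f>1/(2C_1)$, we have $M\le C/\gamma^2$. So (10) holds as well.

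**Step 5. Conclusion.** Take $|z|=c_3\gamma$, with $c_3\le z_0$ so small that (10) is at most $c_1/8$. By Lemma B.1(c), the sign of $z$ can be chosen so that
$$\eta_{-z}+c\gamma\le\eta_0\le\eta_z-c\gamma.$$
On $\mathcal B$, the estimator is a function of $\mathcal O$. Combining (5), (7), (10) and (6),
$$\begin{aligned}
\Pr_z(\hat\eta\le\eta_0,\mathcal E)+\Pr_{-z}(\hat\eta\ge\eta_0,\mathcal E)
&\ge c_2\big[\Pr_z(\hat\eta\le\eta_0,\mathcal B)+\Pr_{-z}(\hat\eta\ge\eta_0,\mathcal B)\big]-C/M\\
&\ge c_1c_2/4-C/M.
\end{aligned}$$
For large $M$, one of the two terms on the left is at least $c_1c_2/16$. Conditioning on the graph yields a model in $\mathcal M$ in which the corresponding event has at least that probability. On that event, $|\hat\eta-\eta|\ge c\gamma$.

If $k\ge2$ and $n\le K-2$, then $\ell<L$, so $\theta=\rho$ and $\eta_0=0$. The same model then has $|\eta|\ge c\gamma$, and the same event implies $\hat\eta\,\eta\le0$. ∎

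*Proof of Theorem 3.2 and Corollary 3.4.* Combine Theorems 3.3 and 4.1. Together they show that uniform consistency is possible exactly when $\gamma\to0$. Finally, $Nf^\ell=N^{\ell+1}/M^\ell$ and $Nf^{\ell-1}=N^\ell/M^{\ell-1}$. ∎

## C Proofs in Section 4

*Proof of Theorem 4.1.* If $N<(K+1)^2$, then $\gamma^2\ge(K+1)^{-2}$ and the claim is immediate. Assume otherwise.

Let $e$ be the largest estimation error among the finitely many coordinates of $\mu_0$, $\nu$, $U_r(\cdot;W)$ and $H_r(\cdot;W)$. Here $1\le r\le\ell$, and $W$ ranges over indicators of points in $\{1,\dots,K\}^r$. We show that $Ee^2\le C\gamma^2$ when $\gamma<1$, and that $|\hat\eta-\eta|\le Ce$. When $\gamma=1$, the theorem follows from $|\hat\eta-\eta|\le2$.

**Step 1. Sampling error.** Each estimated quantity is the expectation of $M^{-1}\sum_\alpha X_\alpha$. The index $\alpha=(i,j_1,\dots,j_r)$ consists of a unit and $r\ge0$ distinct true friends, and $0\le X_\alpha\le1$. Terms whose centers are at distance three or more are independent, and there are at most $CM$ other pairs of terms. This average thus has variance at most $C/M$.

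Now condition on all the $X_\alpha$. The estimator includes $X_\alpha$ when a specified set of $u$ members of $\alpha$ lies in the first wave. For the one-wave design $u=r+1\le\ell+1$, and for the two-wave design $u=\max\{r,1\}\le\ell$. The inclusion probability $\varrho$ is at least $cf^u$, and the estimator is conditionally unbiased.

Under simple random sampling, the inclusion indicators of disjoint sets have nonpositive covariance. At most $CM$ pairs of sets overlap. Since $X_\alpha\ge0$, the conditional variance is at most $C/(M\varrho)$. Therefore $Ee^2\le C/(Mf^{\ell+1})=C/(Nf^\ell)$ for the one-wave design, and $Ee^2\le C/(Nf^{\ell-1})$ for the two-wave design.

**Step 2. Calibration.** Fix $1\le r\le\ell$. For $b\ge r$, let $\psi_W(b)$ be the average of
$$E\Big[W(T_{j_1},\dots,T_{j_r})\prod_aA_{j_ai}\Big]$$
over the $M\pi_b(b)_r$ tuples $\alpha$ whose center has degree $b$.

Given $T_i=t$, the center names all of $j_1,\dots,j_r$ with probability $(t)_r/(b)_r$, and none of them with probability $(b-t)_r/(b)_r$. Its report, its outcome and its friends' reports are independent. Hence
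$$U_r(t;W)=(t)_r\sum_{b\ge t}P(b,t)\psi_W(b)\quad(t\ge r),\tag{11}$$
$$H_r(t;W)=\sum_{b\ge t+r}P(b,t)(b-t)_rF_b\,\psi_W(b)\quad(t\ge0).\tag{12}$$

The triangular system $\sum_{t=1}^bq(t|b)(t/b)w(t)=1$, $1\le b\le K$, has a unique solution. It satisfies $|w(b)|\le(1+\max_{t<b}|w(t)|)/\delta$, with the empty maximum equal to zero, so $|w(b)|\le(2/\delta)^b$. The weight $W^*(t_1,\dots,t_r)=\prod_aw(t_a)$ is thus feasible. By independence of respondents, $\psi_{W^*}\equiv1$.

By (11), the calibration objective at $W^*$ is at most $Ce$. The same holds at the minimizer $\hat W_r$. Estimation errors are at most $Ce$ uniformly over feasible weights, by linearity. It follows that
$$\Big|\sum_{b\ge t}P(b,t)\big(\psi_{\hat W_r}(b)-1\big)\Big|\le Ce\qquad(r\le t\le K).$$
Since $P(t,t)\ge\delta^2$, back substitution gives $|\psi_{\hat W_r}(b)-1|\le Ce$ for all $b\ge r$. Then (12) yields
$$\|\hat\mu_r(t)-\mu_r(t)\|_\infty\le Ce\qquad(0\le t\le K).\tag{13}$$

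**Step 3. Recursion.** Fix $t\ge n$, and suppose that $\|\hat F_b-F_b\|_\infty\le Ce$ for all $b>t$. By (13), the true values $P(b,t)$, $b>t$, give an objective of at most $Ce$ in the second linear program. So does the minimizer. Replacing $\hat F_b$ and $\hat\mu_r$ by their true values gives
$$\max_{1\le r\le\ell}\Big\|\sum_{b>t}\big(\hat P(b,t)-P(b,t)\big)(b-t)_rF_b\Big\|_\infty\le Ce.$$
By Lemma A.1, $|\hat P(b,t)-P(b,t)|\le Ce$ for $b>t$.

The vector $\hat\mu_0(t)-\sum_{b>t}\hat P(b,t)\hat F_b$ is then within $Ce$ of $P(t,t)F_t$. Clipping does not increase an error, and the denominators are at least $\delta^2$. So $\hat P(t,t)$ and $\hat F_t$ also have errors of at most $Ce$. This completes a downward induction of at most $K$ steps, which starts at $t=K$ with empty sums.

In (4), the coefficient of $m^*(d,s,t)$ and its estimate are bounded away from zero. All other terms involve degrees above $t$. A second downward induction gives $|\hat m^*(d,s,t)-m^*(d,s,t)|\le Ce$ for $t\ge n$. Hence $|\hat\eta-\eta|\le Ce$. ∎

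*Proof of Theorem 4.2.* We may again assume $N\ge(K+1)^2$. Steps 1 and 2 of the previous proof do not use Assumption 4. Applied with $r\le1$, they estimate $Q_0$, $Q_1$ and $\nu$ with error at most $Ce$. Here $Ee^2\le C/(Nf)$ for the one-wave design and $Ee^2\le C/N$ for the two-wave design.

Consider the compact set of arrays $P(b,t)=\pi_bq(t|b)$, with $\pi$ a probability vector, that obey the bounds of Assumption 3 and the given restriction. We show that $P$ is a Lipschitz function of $(Q_0,Q_1)$ on this set. A minimum distance estimator then recovers $P$ with error at most $Ce$, and (4) recovers $m^*$ as before.

(a) Start from $P(K,K)=Q_0(K)$. Suppose that $P(t+1,t+1)$ and all $P(b,\cdot)$ with $b\ge t+2$ have been recovered. Then
$$P(t+1,t)=Q_1(t)-\sum_{b\ge t+2}(b-t)P(b,t),\qquad P(t,t)=Q_0(t)-\sum_{b>t}P(b,t).$$
For $b=t+1$, the binomial form gives
$$u_b=\frac{bP(b,b)}{bP(b,b)+P(b,b-1)},\qquad\pi_b=\frac{P(b,b)}{u_b^b}.$$
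These determine $P(t+1,\cdot)$. All denominators are at least $\delta^2$, so each step is Lipschitz.

(b) Let $h_j=\int u^jd\Lambda(u)$, so that $\sum_t(t)_jq(t|b)=(b)_jh_j$. For $0\le j<K$,
$$\sum_t(t)_{j+1}Q_0(t)=h_{j+1}\sum_b\pi_b(b)_{j+1},$$
$$\sum_t(t)_j\big[(t-j)Q_0(t)+Q_1(t)\big]=h_j\sum_b\pi_b(b)_{j+1}.$$
The second expression is at least $h_K\pi_K\ge\delta^2$. The ratios $h_{j+1}/h_j$ are thus Lipschitz functions of $(Q_0,Q_1)$. Since $h_0=1$, so are $h_1,\dots,h_K$, and $q$ is linear in these moments. Finally, $\pi$ solves the triangular system $Q_0(t)=\sum_bq(t|b)\pi_b$, whose diagonal entries are at least $\delta$. ∎
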